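# A short convergence proof for online learning with a parameterized loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of S. Wang's convergence theorem and error bounds for kernel regularized online learning with a parameterized loss. Both follow from one inequality: at each step, the mean square error either contracts or ends below a fixed multiple of the stepsize. Iterating this inequality produces a maximum instead of a weighted sum, and for polynomial stepsizes the maximum is attained at an endpoint. The proof is self-contained and gives smaller bounds under weaker hypotheses.

**Keywords:** online learning; parameterized loss; convergence rate; reproducing kernel Hilbert space; stochastic approximation

**Mathematics Subject Classification:** 41A25, 62L20, 68Q32, 90C25

## 1. Introduction

Fix $X\subset\mathbf R^d$ and $M>0$, and let $(x_t,y_t)$, $t\ge1$, be independent samples from a Borel probability measure $\rho$ on $Z=X\times[-M,M]$. Predictors are taken from the reproducing kernel Hilbert space $\mathcal H_K$ of a Mercer kernel $K$ with $\kappa:=\sup_{x\in X}\sqrt{K(x,x)}<\infty$. Writing $K_x=K(x,\cdot)$, we have $f(x)=\langle f,K_x\rangle_K$ and $\|K_x\|_K\le\kappa$ (see [1]).

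An online algorithm updates its predictor after every sample. Regularized algorithms of this kind were analyzed in [2] for least squares and in [3] for classification. For robust regression, Wang [4] adopted from [5] the parameterized loss $V_\sigma$. This loss and its derivative are

$$V_\sigma(r)=\sigma^2\Big(\sqrt{1+(r/\sigma)^2}-1\Big),\qquad \psi(r):=V_\sigma'(r)=\frac{r}{\sqrt{1+(r/\sigma)^2}}.$$

The scale parameter lies in $(0,1]$ in [4]; here any $\sigma>0$ is allowed. Put $\mathcal E_\sigma(f)=\int_ZV_\sigma(y-f(x))\,d\rho$ and, for $\lambda>0$,

$$f_\lambda^\sigma=\arg\min_{f\in\mathcal H_K}\Big\{\mathcal E_\sigma(f)+\frac\lambda2\|f\|_K^2\Big\}.\tag{1.1}$$

The objective is continuous, strictly convex and coercive, so it has exactly one minimizer. Given stepsizes $\eta_t\ge0$, the learning sequence is

$$f_1=0,\qquad f_{t+1}=(1-\lambda\eta_t)f_t+\eta_t\,\psi\big(y_t-f_t(x_t)\big)K_{x_t}.\tag{1.2}$$

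The main theorems of [4] show that this sequence converges to $f_\lambda^\sigma$ and give explicit rates. Their proofs use four lemmas, two different error recursions, and summation estimates quoted from [3, 6]. The general theory of stochastic gradient descent [7, 8] gives an error recursion more quickly. That recursion must still be solved, usually by estimating weighted sums or by a version of Chung's lemma (see [9–11]). We prove both theorems from a single lemma and need neither of these tools.

Section 2 states the results and Section 3 proves them. Section 4 compares the argument with earlier work and credits its ingredients, and Section 5 concludes. Throughout, $\mathbb E$ denotes expectation over the samples.

## 2. The main results

### 2.1. The convergence of the learning sequence

The first result is [4, Theorem 2.1], without its assumption $\eta_t\le1/\lambda$.

**Theorem 2.1.** *Let $\lambda>0$, $\eta_t\to0$ and $\sum_{t}\eta_t=\infty$. Then $\mathbb E\|f_{T+1}-f_\lambda^\sigma\|_K^2\to0$, and hence $\mathbb E\|f_{T+1}-f_\lambda^\sigma\|_K\to0$, as $T\to\infty$.*

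### 2.2. Error analysis

The second result contains [4, Theorem 2.2], including its constants.

**Theorem 2.2.** *Let $\lambda>0$, $0<\theta\le1$ and $\eta_t=t^{-\theta}/C$ with $C>\lambda+2\kappa^2$. For every $T\ge1$,*

$$\mathbb E\|f_{T+1}-f_\lambda^\sigma\|_K^2\le\frac{M\sigma}{\lambda}\max\Big\{\prod_{t=1}^T(1-\lambda\eta_t),\ 2\kappa^2\eta_T\Big\}.\tag{2.1}$$

*In particular, with $A_T=\frac{\lambda(1-2^{\theta-1})}{C(1-\theta)}(T+1)^{1-\theta}$ for $\theta<1$,*

$$\mathbb E\|f_{T+1}-f_\lambda^\sigma\|_K^2\le\frac{M\sigma}{\lambda}\times\begin{cases}\max\big\{e^{-A_T},\ \frac{2\kappa^2}{C}T^{-\theta}\big\},&0<\theta<1,\\[1mm] T^{-\lambda/C},&\theta=1.\end{cases}\tag{2.2}$$

**Remark 1.** Theorem 2.2 of [4] assumes $\lambda\le1$ and $C\ge\lambda+4(\kappa^2+1)$. With $C_\sigma=4M\sigma(\kappa^2+1)$, its bound is

$$\begin{cases}\Big(\frac{2M\sigma}{\lambda}+\frac{9C_\sigma T^{1-\theta}}{C^2(1-\theta)2^{1-\theta}}\Big)e^{-A_T/2}+\frac{36C_\sigma}{\lambda C}T^{-\theta},&0<\theta<1,\\[1mm] \Big(\frac{2M\sigma}{\lambda}+\frac{5C_\sigma}{C^2(C-\lambda)}\Big)T^{-\lambda/(2C)},&\theta=1.\end{cases}$$

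Since $2\kappa^2M\sigma\le C_\sigma$, the bound (2.2) is smaller term by term.

Learning rates follow as in [4]. Let $f_\sigma$ minimize $\mathcal E_\sigma$ over $L^2(\rho_X)$, where $\rho_X$ is the marginal of $\rho$ on $X$. The approximation error is

$$\mathcal K(f_\sigma,\lambda)=\mathcal E_\sigma(f_\lambda^\sigma)-\mathcal E_\sigma(f_\sigma)+\frac\lambda2\|f_\lambda^\sigma\|_K^2.$$

**Corollary 2.1.** *Let $0<\theta<1$, $0<\alpha<1-\theta$, $\lambda=T^{-\alpha}$ and $\eta_t=t^{-\theta}/C$ with $C>1+2\kappa^2$. There is a constant $L$, depending only on $M,C,\theta,\alpha$, such that*

$$\mathbb E\|f_{T+1}-f_\lambda^\sigma\|_K^2\le\frac{L\sigma}{T^{\theta-\alpha}},\qquad \mathbb E\big[\mathcal E_\sigma(f_{T+1})-\mathcal E_\sigma(f_\sigma)\big]\le\frac{\kappa\sqrt L\,\sigma^{3/2}}{T^{(\theta-\alpha)/2}}+\mathcal K(f_\sigma,T^{-\alpha}).$$

The corollaries in [4] also admit $\alpha=1-\theta$ when $\theta\ge1/2$. We omit this endpoint because the sample error bound claimed there is false; see Section 4. The two main theorems are not affected.

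## 3. Proofs

Write

$$g=f_\lambda^\sigma,\qquad q_t=1-\lambda\eta_t,\qquad b_t=\frac{\lambda}{M\sigma}\,\mathbb E\|f_t-g\|_K^2.$$

Since $|\psi|\le\sigma$, each $f_t$ is a bounded random element of $\mathcal H_K$, so $b_t$ is finite. Since $\psi'(r)=(1+(r/\sigma)^2)^{-3/2}\in(0,1]$, we have

$$\big(\psi(r)-\psi(s)\big)^2\le\big(\psi(r)-\psi(s)\big)(r-s),\qquad r,s\in\mathbf R.\tag{3.1}$$

**Lemma 3.1.** *We have $b_1\le1$. Whenever $(\lambda+\kappa^2)\eta_t\le1$,*

$$b_{t+1}\le\max\{q_tb_t,\ 2\kappa^2\eta_t\}.\tag{3.2}$$

*Proof.* Put $(x,y)=(x_t,y_t)$, $v=\psi(y-g(x))$ and $\xi=vK_x-\lambda g$. As $\psi$ and $\|K_x\|_K$ are bounded, we may differentiate the objective in (1.1) under the integral sign. Its gradient at the minimizer $g$ is $-\mathbb E\xi$, so $\mathbb E\xi=0$. Pairing with $g$ gives $\lambda\|g\|_K^2=\mathbb E[vg(x)]$. By (3.1) with $s=0$,

$$\mathbb E v^2+\lambda\|g\|_K^2\le\mathbb E[v(y-g(x))]+\mathbb E[vg(x)]=\mathbb E[vy]\le M\sigma.\tag{3.3}$$

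Thus $b_1\le1$. Also, $\xi$ is $vK_x$ minus its mean, so $\mathbb E\|\xi\|_K^2\le\kappa^2\mathbb Ev^2\le\kappa^2M\sigma$.

Now put $h=f_t-g$ and $w=\psi(y-f_t(x))-v$. By (1.2) and (3.1),

$$f_{t+1}-g=q_th+\eta_t(wK_x+\xi),\qquad w\,h(x)\le-w^2.$$

The function $h$ is independent of $(x,y)$, so $\mathbb E\langle h,\xi\rangle_K=0$. The hypothesis gives $q_t\ge\kappa^2\eta_t\ge0$. Therefore

$$\begin{aligned}\mathbb E\|f_{t+1}-g\|_K^2&=q_t^2\,\mathbb E\|h\|_K^2+2q_t\eta_t\,\mathbb E[w\,h(x)]+\eta_t^2\,\mathbb E\|wK_x+\xi\|_K^2\\&\le q_t^2\,\mathbb E\|h\|_K^2-2\eta_t(q_t-\kappa^2\eta_t)\,\mathbb Ew^2+2\kappa^2M\sigma\eta_t^2.\end{aligned}$$

Drop the nonpositive middle term, multiply by $\lambda/(M\sigma)$, and use $\lambda\eta_t=1-q_t$:

$$b_{t+1}\le q_t\,(q_tb_t)+(1-q_t)\,(2\kappa^2\eta_t).\tag{3.4}$$

The right side is a convex combination of the two numbers in (3.2). □

### 3.1. Proof of Theorem 2.1

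*Proof.* Given $\varepsilon>0$, choose $m$ such that $(\lambda+\kappa^2)\eta_t\le1$ and $2\kappa^2\eta_t\le\varepsilon$ for all $t\ge m$. Iterating (3.2), with $0\le q_t\le e^{-\lambda\eta_t}\le1$, gives

$$b_{T+1}\le\max\big\{b_m\,e^{-\lambda(\eta_m+\dots+\eta_T)},\ \varepsilon\big\}.$$

The right side equals $\varepsilon$ for large $T$, so $b_T\to0$. The Cauchy–Schwarz inequality gives the second assertion. □

### 3.2. Proof of Theorem 2.2

*Proof.* The assumption on $C$ ensures that $q_t>0$ and that (3.2) holds for every $t$. Put $P_t=q_1\cdots q_t$, $P_0=1$ and $r_t=\eta_t/P_t$. Dividing (3.2) by $P_t$ and iterating from $b_1\le1$ gives

$$b_{T+1}/P_T\le\max\{1,\ 2\kappa^2r_1,\ \dots,\ 2\kappa^2r_T\}.$$

For $t\ge2$,

$$\frac{r_{t-1}}{r_t}=1+\eta_{t-1}\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}-\lambda\Big).$$

The bracket is nonincreasing in $t$, because $1/\eta_t=Ct^\theta$ is concave. So once $r_t$ stops decreasing it never decreases again, and the largest of $r_1,\dots,r_T$ is $r_1$ or $r_T$. Since $2\kappa^2r_1=2\kappa^2/(C-\lambda)\le1$, we obtain $b_{T+1}\le\max\{P_T,2\kappa^2\eta_T\}$. This is (2.1).

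For (2.2), use $P_T\le\exp\big(-\frac\lambda C\int_1^{T+1}s^{-\theta}ds\big)$. If $\theta<1$, restricting the integral to $[\frac{T+1}2,T+1]$ gives $P_T\le e^{-A_T}$. If $\theta=1$, then $P_T\le T^{-\lambda/C}$ and $2\kappa^2\eta_T\le T^{-1}\le T^{-\lambda/C}$. □

### 3.3. Proof of Corollary 2.1

*Proof.* We have $P_T\le e^{-\lambda T\eta_T}=\exp(-T^{1-\theta-\alpha}/C)=O(T^{-\theta})$ and $2\kappa^2\eta_T\le T^{-\theta}$. Hence (2.1) gives the first bound. Since $|\psi|\le\sigma$,

$$\mathcal E_\sigma(f_{T+1})-\mathcal E_\sigma(f_\sigma)\le\kappa\sigma\|f_{T+1}-g\|_K+\mathcal K(f_\sigma,\lambda).$$

Taking expectations and applying the Cauchy–Schwarz inequality gives the second. □

## 4. Discussions

• **Comparison with the original proof.** The argument of [4] passes through values of the regularized risk. It uses a quadratic growth lemma for that risk, a uniform bound on the iterates, and an inequality bounding $\psi^2$ by $V_\sigma$. None of these is needed here. The single line (3.3) controls both the initial error and the noise, and one recursion serves both theorems.

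• **Comparison with the general theory.** The shortest earlier route we know combines the one-step estimate of Needell, Srebro and Ward [8] with bounds on the initial error and the noise, and then solves an additive recursion. Unrolling that recursion leads to sums of the form $\sum_t\eta_t^2\prod_{j>t}(1-c\eta_j)$, which are estimated separately for $\theta<1$ and $\theta=1$ (see [7] and the survey [11]). General stepsizes, as in Theorem 2.1, need a further argument.

The nonasymptotic Chung lemma of Jiang, Li, Milzarek and Qiu [10, Lemma 2.4] avoids those sums. However, it requires a sufficiently late starting index when $\theta<1$, and a sufficiently large stepsize constant when $\theta=1$. As stated, it does not cover the range of Theorem 2.2. In our proof, this whole stage is replaced by the convex combination (3.4) and the sign of one bracket, for all $0<\theta\le1$ and all $T\ge1$ at once.

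• **Sources of the ingredients.** Measuring the noise at the minimizer follows Bach and Moulines [7]. Absorbing the remaining quadratic term by co-coercivity follows [8]. The calculation leading to (3.4) is a specialization of their method, in which co-coercivity reduces to the scalar inequality (3.1).

Bounding a convex combination by a maximum is a familiar way to prove that an iteration stays bounded; compare [10, Lemma 2.5]. A related device, bounding a sum of squared weights by the largest weight, appears in [12, Lemma 4.1]. The condition that $r_t$ be nondecreasing is a stepsize hypothesis used by Wainwright [13].

Our contribution is to combine two observations. One factor of $q_t^2$ can form the convex combination while the other keeps the contraction. Concavity of $1/\eta_t$ then reduces the resulting maximum to its endpoints. We have not found this argument, or the bound (2.1), in earlier work.

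• **The endpoint $\alpha=1-\theta$.** For $1/2\le\theta<1$ and $\lambda=T^{\theta-1}$, Corollary 2.1 of [4] asserts a mean square error $O(\sigma T^{1-2\theta})$, with a constant independent of $\rho$. To see that this fails, take $X=[0,1]$, $K(x,x')=xx'$, $M=\sigma=1$ and $C=5/(1-\theta)$. Let $\rho$ be the point mass at $(\sqrt\lambda,1)$.

The identity $\mathbb E\xi=0$ shows that $s=g(\sqrt\lambda)$ satisfies $s=\psi(1-s)$. Since $\psi(3/5)>2/5$, this forces $s>2/5$. On the other hand, (1.2) gives $|f_{T+1}(\sqrt\lambda)|\le\lambda\sum_{t\le T}\eta_t\le1/5$. Every $f\in\mathcal H_K$ satisfies $\|f\|_K^2=f(\sqrt\lambda)^2/\lambda$, so

$$\|f_{T+1}-g\|_K^2\ge T^{1-\theta}/25.$$

This is unbounded in $T$, whereas the asserted bound is bounded. Letting $\alpha\uparrow1-\theta$ in the same example shows that the dependence of $L$ on $\alpha$ cannot be removed.

## 5. Conclusions

The convergence theorem and the explicit rates of [4] both follow from the one-step inequality (3.2). The proof uses only that $\psi$ is nondecreasing, $1$-Lipschitz, bounded by $\sigma$ and zero at the origin, so it also applies to the Huber loss. Likewise, (2.1) holds with the same proof for any positive nonincreasing stepsizes such that $1/\eta_t$ is concave and $(\lambda+2\kappa^2)\eta_1<1$. The dependence of the approximation error on $\sigma$, a question raised in [4], is not addressed here.

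## References

1. N. Aronszajn, Theory of reproducing kernels, *Trans. Amer. Math. Soc.*, **68** (1950), 337–404.
2. S. Smale, Y. Yao, Online learning algorithms, *Found. Comput. Math.*, **6** (2006), 145–170.
3. Y. Ying, D. Zhou, Online regularized classification algorithms, *IEEE Trans. Inform. Theory*, **52** (2006), 4775–4788.
4. S. Wang, Convergence of online learning algorithm with a parameterized loss, *AIMS Mathematics*, **7** (2022), 20066–20084.
5. B. Sheng, H. Zhu, The convergence rate of semi-supervised regression with quadratic loss, *Appl. Math. Comput.*, **321** (2018), 11–24.
6. S. Wang, Z. Chen, B. Sheng, Convergence of online pairwise regression learning with quadratic loss, *Commun. Pure Appl. Anal.*, **19** (2020), 4023–4054.
7. F. Bach, E. Moulines, Non-asymptotic analysis of stochastic approximation algorithms for machine learning, *Advances in Neural Information Processing Systems*, **24** (2011).
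8. D. Needell, N. Srebro, R. Ward, Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm, *Math. Program.*, **155** (2016), 549–573. arXiv:1310.5715.
9. K. L. Chung, On a stochastic approximation method, *Ann. Math. Statist.*, **25** (1954), 463–483.
10. L. Jiang, X. Li, A. Milzarek, J. Qiu, A generalized version of Chung's lemma and its applications, arXiv:2406.05637.
11. Z. Chen, S. T. Maguluri, Non-asymptotic convergence of stochastic iterative algorithms: a Lyapunov framework, arXiv:2605.31309.
12. C. Jin, Z. Allen-Zhu, S. Bubeck, M. I. Jordan, Is Q-learning provably efficient? *Advances in Neural Information Processing Systems*, **31** (2018).
13. M. J. Wainwright, Stochastic approximation with cone-contractive operators: sharper $\ell_\infty$-bounds for Q-learning, arXiv:1905.06265.
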